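# Determining inscribability of polytopes via the kernel of a slack matrix, with sharp bounds for few vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Gouveia, Hare and Wiebe showed that a $d$-polytope is inscribable exactly when a slack matrix of one of its realizations has a certain positive semidefinite completion of rank $d+1$. We replace the completion by a more flexible condition that is still necessary and sufficient. For a polytope with $n$ vertices, it involves only the kernel vectors with at most $n-d-1$ negative entries, and each of them may be tested in its own projective chart. We deduce that every realization of an $r$-neighborly $d$-polytope with $n\le d+2r+1$ is projectively equivalent to an inscribed polytope, and that every $d$-polytope with $n\le d+4$ is inscribable. Both bounds are sharp. For $r\ge3$, the first bound remains sharp even if the realization may be changed.

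## 1 Introduction

A polytope is called *inscribable* if some polytope of the same combinatorial type has all its vertices on a sphere. Steiner asked in 1832 whether every 3-polytope has this property, and Steinitz found counterexamples in 1928 (see [11] for the history). Rivin [12] characterized the inscribable 3-polytopes. When the dimension is unrestricted, Adiprasito, Padrol and Theran [1] showed that recognizing the face lattices of inscribed polytopes is as hard as the existential theory of the reals. Padrol and Ziegler [11] asked for strong necessary and sufficient conditions in higher dimensions, and suggested that there may be sufficient conditions depending only on the $f$-vector.

Earlier positive results concern particular families. Gonska and Ziegler [5] characterized the inscribable stacked polytopes. Gonska and Padrol [4] inscribed a large family of neighborly polytopes, which includes the simplicial ones with at most $d+3$ vertices. Firsching [3] inscribed several enumerated families by computer. Among them are the simplicial neighborly 5-polytopes with 10 vertices, the simplicial neighborly 6- and 7-polytopes with 11 vertices, and the simplicial 2-neighborly 6-polytopes with 10 vertices.

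The closest work to ours is that of Chen, Gouveia, Hare and Wiebe [2]. Their main theorem expresses inscribability as the existence of a positive semidefinite matrix of rank $d+1$ that contains a slack matrix as a block. They prove that a semidefinite relaxation has such a matrix as an optimal solution for polygons, simplices, cubes and cross-polytopes. For other polytopes they search numerically.

In this paper, we strengthen that theorem. Its condition amounts to finding one projective chart in which no dependency among the vertices is an obstruction. We show that the chart may vary continuously with the dependency. With this freedom, suitable charts can be constructed from the faces of the polytope. It follows that *every* slack matrix of an $r$-neighborly $d$-polytope with at most $d+2r+1$ vertices has the required completion after scaling. A deformation argument then shows that every $d$-polytope with at most $d+4$ vertices is inscribable.

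These results need no assumption of simpliciality or general position. They imply the inscribability of the families from [3] listed above without computation, and they cover eight of the nine pairs $(n,d)$ in the random test set of [2].

Section 2 states the main theorem and proves the characterization. Section 3 proves the two bounds, and Section 4 shows that they are sharp. Section 5 summarizes the results and records the cases left open.

### 1.1 Notation

Throughout, $P$ is a $d$-polytope with $d\ge 2$, having $n$ vertices and $m$ facets, and $k=n-d-1$. For $r\ge1$, we call $P$ *$r$-neighborly* if every set of at most $r$ vertices is the vertex set of a face. Every polytope is 1-neighborly, and *neighborly* means $\lfloor d/2\rfloor$-neighborly.

For a vector $c$, let $N(c)=\{i:c_i<0\}$, and let $c|_T$ be the restriction of $c$ to an index set $T$. We write $e_i$ for a coordinate vector, $\mathbf 1$ for the all-one vector, and $M\succeq0$ if $M$ is positive semidefinite. Linear functionals are identified with vectors.

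## 2 Characterizing inscribability using the kernel of a slack matrix

We first recall the criterion of [2] and translate it into a statement about vector configurations. We then describe the obstructions to it and give the main theorem.

A *slack matrix* of $P$ is an $n\times m$ matrix whose $(i,j)$ entry is the slack of vertex $i$ in facet inequality $j$. Let $\mathcal S(P)$ be the set of nonnegative matrices of rank $d+1$ with the same support as a slack matrix of $P$. A member of $\mathcal S(P)$ is a slack matrix of a realization of $P$ if and only if its column span contains $\mathbf 1$ [7, Theorem 2.2]. This can always be arranged by dividing each row by its sum.

We call $S\in\mathcal S(P)$ *completable* if, after a positive scaling of its rows and columns, it occurs in a matrix
$$X=\begin{bmatrix}1&\mathbf 1^\top&\mathbf 1^\top\\ \mathbf 1&A&S\\ \mathbf 1&S^\top&B\end{bmatrix}\succeq0$$
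of rank $d+1$ in which $A$ has constant diagonal.

**Theorem 1** ([2, Theorem 3]). *The polytope $P$ is inscribable if and only if some $S\in\mathcal S(P)$ is completable.*

Factor $S=V^\top H$, where $V=[v_1\cdots v_n]$ and $H$ have $d+1$ rows. The vectors $v_i$ generate the distinct extreme rays of a pointed full-dimensional cone in $\mathbb R^{d+1}$. We call any such family a *configuration* of *corank* $k$, and we set
$$L(V)=\{\ell:\ell(v_i)>0\text{ for all }i\},\qquad K(V)=\Big\{c:\sum_i c_iv_i=0\Big\}.$$
Thus $K(V)=\ker S^\top$ has dimension $k$. Each $\ell\in L(V)$ gives a realization $P_\ell=\operatorname{conv}\{v_i/\ell(v_i)\}$ of $P$ in the chart $\{\ell=1\}$, and these realizations are projectively equivalent. We say that $V$ is *projectively inscribed* if the vertices of some $P_\ell$ lie on an ellipsoid.

**Lemma 2.** *The matrix $S$ is completable if and only if $V$ is projectively inscribed.*

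*Proof.* This is the argument of [2] for a fixed $S$. Given $X$, the Schur complement of its corner entry is the Gram matrix of vectors $p_i,-h_j\in\mathbb R^d$, where the $p_i$ have equal norms. The scaled $S$ has entries $1-p_i^\top h_j$. Rank factorizations are unique up to a change of basis, so in a suitable basis each $v_i$ is a positive multiple of $(1,p_i)$.

Conversely, map the ellipsoid affinely to the unit sphere. A projective map preserving the sphere moves an interior point of the polytope to the origin [2, Lemma 2]. Let $p_i$ be the resulting vertices and $1-h_j^\top p\ge0$ the facet inequalities. Their slack matrix is a positive scaling of $S$, and the Gram matrix of the vectors $(1,0),(1,p_i),(1,-h_j)$ is the required $X$. ∎

For $\ell\in L(V)$ and $c\in K(V)$, define
$$M(\ell,c)=\sum_i\frac{c_i}{\ell(v_i)}\,v_iv_i^\top .$$
Note that $M(\ell,c)\ell=0$. We say that $c$ *obstructs* $\ell$ if $M(\ell,c)$ is positive semidefinite and nonzero. The next lemma is the usual semidefinite alternative for ellipsoid fitting; compare [13].

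**Lemma 3.** *The vertices of $P_\ell$ lie on an ellipsoid if and only if no $c\in K(V)$ obstructs $\ell$.*

*Proof.* After rescaling and a change of basis, $v_i=(1,p_i)$ and $\ell$ is the first coordinate. Then $M(\ell,c)$ is $\sum c_ip_ip_i^\top$ bordered by zeros. The $p_i$ lie on an ellipsoid exactly when the numbers $p_i^\top Qp_i$ are the values of an affine function for some positive definite $Q$. This says that $Q$ is orthogonal to $\sum c_ip_ip_i^\top$ for all $c\in K(V)$. By separation, a linear space of symmetric matrices is orthogonal to a positive definite matrix if and only if it contains no nonzero positive semidefinite matrix. ∎

Obstructions have few negative entries, and semidefiniteness can be tested on a form in at most $k$ variables. For $c\in K(V)$, let $K_c$ be the space of vectors in $K(V)$ whose support is contained in that of $c$. Put
$$\Phi_{\ell,c}(b)=\sum_{i:\,c_i\ne0}\frac{\ell(v_i)}{c_i}\,b_i^2\qquad(b\in K_c).$$

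**Lemma 4.** *Let $\ell\in L(V)$ and $0\ne c\in K(V)$.*

1. *If $P$ is $r$-neighborly, then $|N(c)|\ge r+1$.*
2. *If $M(\ell,c)\succeq0$, then the $v_i$ with $i\notin N(c)$ span $\mathbb R^{d+1}$. In particular, $|N(c)|\le k$.*
3. *$M(\ell,c)\succeq0$ if and only if $\Phi_{\ell,c}\le0$ on some subspace of $K_c$ of dimension $|N(c)|$.*

*Proof.* (1) If $|N(c)|\le r$, some functional vanishes on the $v_i$ with $i\in N(c)$ and is positive on the others. Applying it to $\sum c_iv_i=0$ gives $c\le0$. Applying $\ell$ then gives $c=0$.

(2) Otherwise some $f\ne0$ vanishes on these vectors, and $f^\top M(\ell,c)f<0$.

(3) On the support of $c$, consider the nondegenerate form $D(z)=\sum c_iz_i^2/\ell(v_i)$ and the space $W$ of all vectors $(f(v_i))_i$, where $f$ is a functional. Then $M(\ell,c)\succeq0$ means that $D\ge0$ on $W$. The $D$-orthogonal complement of $W$ consists of the vectors $(\ell(v_i)b_i/c_i)_i$ with $b\in K_c$, and $D$ takes the value $\Phi_{\ell,c}(b)$ on such a vector.

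Choose coordinates with $D=\|z_+\|^2-\|z_-\|^2$, where $z_-$ has $|N(c)|$ entries. We have $D\ge0$ on $W$ exactly when $W$ lies in a graph $\{z_-=Cz_+\}$ with $\|C\|\le1$. The $D$-orthogonal complements of these graphs are the spaces $\{z_+=C^\top z_-\}$. These are precisely the subspaces of dimension $|N(c)|$ on which $D\le0$. ∎

We can now state the main theorem. For $S\in\mathcal S(P)$, define the compact set
$$\Sigma(S)=\{c\in\mathbb R^n: S^\top c=0,\ \|c\|=1,\ |N(c)|\le n-d-1\}.$$

**Theorem 5.** *Let $P$ be a $d$-polytope with $n$ vertices.*

**(a)** *A matrix $S\in\mathcal S(P)$ is completable if and only if there is a continuous map $a$ from $\Sigma(S)$ to the entrywise positive vectors in the column span of $S$ such that*
$$S^\top\operatorname{diag}\Big(\frac{c_1}{a_1(c)},\dots,\frac{c_n}{a_n(c)}\Big)S$$
*is a nonzero positive semidefinite matrix for no $c\in\Sigma(S)$. Hence $P$ is inscribable if and only if some $S\in\mathcal S(P)$ admits such a map.*

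**(b)** *If $P$ is $r$-neighborly and $n\le d+2r+1$, then every $S\in\mathcal S(P)$ is completable. That is, every realization of $P$ is projectively equivalent to an inscribed polytope.*

**(c)** *If $n\le d+4$, then some $S\in\mathcal S(P)$ is completable. That is, $P$ is inscribable.*

By Lemmas 2–4, Theorem 1 corresponds to allowing only constant maps in (a). We prove (a) here, and (b) and (c) in Section 3.

*Proof of (a).* Write $\Sigma=\Sigma(S)$. The positive vectors in the column span of $S$ are the vectors $V^\top\ell$ with $\ell\in L(V)$. For $a(c)=V^\top\ell$, the displayed matrix is $H^\top M(\ell,c)H$, and $H$ has rank $d+1$. So the condition asks for a continuous map $\gamma:\Sigma\to L(V)$ such that no $c$ obstructs $\gamma(c)$. If $S$ is completable, Lemmas 2 and 3 supply a constant $\gamma$.

Conversely, suppose that $\gamma$ exists but $S$ is not completable. Then every $\ell\in L(V)$ is obstructed, and $\Sigma\ne\emptyset$ by Lemma 4(2). Let $\Lambda=\operatorname{conv}\gamma(\Sigma)$, a compact subset of $L(V)$. By Tietze's theorem, followed by the nearest-point projection onto $\Lambda$, we extend $\gamma$ to a continuous map $\mathbb R^n\to\Lambda$.

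Let $Y(b)=\sum b_iv_iv_i^\top$, and define
$$\mathcal C=\{b\in(\ker Y)^\perp:Y(b)\succeq0,\ \operatorname{tr}Y(b)=1\},\qquad \mathcal C(\ell)=\{b\in\mathcal C:Y(b)\ell=0\}.$$
These sets are compact and convex. For $\ell\in\Lambda$, the set $\mathcal C(\ell)$ is nonempty because $\ell$ is obstructed. For $(\ell,b)\in\Lambda\times\mathcal C$, let $c(\ell,b)$ be the unit vector in the direction of $(b_i\ell(v_i))_i$. It depends continuously on $(\ell,b)$. The correspondence
$$(\ell,b)\longmapsto\{\gamma(c(\ell,b))\}\times\mathcal C(\ell)$$
on $\Lambda\times\mathcal C$ has a closed graph and nonempty convex values. By Kakutani's theorem [9], it has a fixed point $(\ell,b)$.

Put $c=c(\ell,b)$. The equation $Y(b)\ell=0$ gives $c\in K(V)$, and $M(\ell,c)$ is a positive multiple of $Y(b)$. Thus $c$ obstructs $\ell=\gamma(c)$, and $c\in\Sigma$ by Lemma 4(2). This is a contradiction. ∎

## 3 Polytopes with few vertices

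In this section, we construct the map of Theorem 5(a) for $r$-neighborly polytopes. We then study the ellipsoids through $d+3$ vertices and use them to place one further vertex.

### 3.1 Neighborly polytopes

*Proof of Theorem 5(b).* We have $k\le2r$, so Lemma 4(1) gives $r+1\le|N(c)|\le2r$ for all $c\in\Sigma$. Let $c_i^-=\max(-c_i,0)$, and let $\mu(c)>0$ be the $(r+1)$-st largest of these numbers.

For $0<t<\mu(c)$, the sets $N_t=\{i:c_i^->t\}$ are nested and have between $r+1$ and $2r$ elements. So at most $r$ different sets occur. Let $\theta_i(c)$ be the length of the set of $t\in(0,\mu(c))$ with $\min N_t=i$. Explicitly,
$$\theta_i(c)=\max\Big\{0,\ \min\{c_i^-,\mu(c)\}-\max_{j<i}c_j^-\Big\},$$
where an empty maximum is $0$. The vector $\theta(c)$ is nonzero and continuous in $c$. Its support lies in $N(c)$ and has at most $r$ elements.

For each index set $T$ with $|T|\le r$, choose a functional $f_T$ that vanishes on $v_i$ for $i\in T$ and is positive on the other $v_i$. Define
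$$\gamma_0(c)=\int_0^{\max_i\theta_i(c)}f_{\{i:\,\theta_i(c)>t\}}\,dt .$$
This map is continuous, by bounded convergence. We have $\gamma_0(c)(v_j)\ge0$, with equality exactly when $j$ lies in the set $T_c$ of indices that maximize $\theta_j(c)$. The set $T_c$ is a nonempty subset of $N(c)$ with at most $r$ elements.

For $\varepsilon>0$, the map $\gamma_\varepsilon=\gamma_0+\varepsilon f_\emptyset$ takes values in $L(V)$. By Theorem 5(a), it suffices to find $\varepsilon$ such that no $c$ obstructs $\gamma_\varepsilon(c)$.

If there is none, we can choose $\varepsilon_\nu\to0$ and $c^\nu\to c$ in $\Sigma$ such that $c^\nu$ obstructs $\ell_\nu=\gamma_{\varepsilon_\nu}(c^\nu)$. Pick $i\in T_c$ and let $g=f_{T_c\setminus\{i\}}$. Then
$$0\le g^\top M(\ell_\nu,c^\nu)g=\sum_j\frac{c_j^\nu\,g(v_j)^2}{\ell_\nu(v_j)} .$$
The terms with $j\notin T_c$ stay bounded, and those with $j\in T_c\setminus\{i\}$ vanish. The term $j=i$ tends to $-\infty$, since $c_i<0$, $g(v_i)>0$ and $\ell_\nu(v_i)\to0^+$. This is a contradiction. ∎

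Taking $r=\lfloor d/2\rfloor$ extends to all dimensions the fact that a convex pentagon is projectively equivalent to one inscribed in a circle.

**Corollary 6.** *Every neighborly $d$-polytope with at most $2d+1$ vertices ($d$ even), or at most $2d$ vertices ($d$ odd), is projectively equivalent to an inscribed polytope.*

### 3.2 Ellipsoids through $d+3$ vertices

Let $\mathcal Q(V)$ be the set of pairs $(\ell,q)$ in which $\ell\in L(V)$ and $q$ is a quadratic form that vanishes on every $v_i$ and is negative definite on $\ker\ell$. These pairs describe the ellipsoids $\{\ell=1,\ q=0\}$ through the vertices of $P_\ell$. By Lemma 3, the set $G(V)$ of functionals occurring in $\mathcal Q(V)$ is the set of unobstructed functionals.

A nonzero vector $w$ is in exactly one of three positions with respect to a pair $(\ell,q)$:

- *inside*, if $\ell(w)>0$ and $q(w)>0$;
- *on* the pair, if $\ell(w)>0$ and $q(w)=0$;
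- *outside*, if $\ell(w)<0$ or $q(w)<0$.

Being inside and being outside are open conditions.

**Lemma 7.** *Let $V$ be a configuration of corank at most $2$.*

1. *If $c\ne0$ and $M(\ell,c)\succeq0$, then $|N(c)|=\dim K_c=2$ and $c$ obstructs $\ell$. The matrices $v_iv_i^\top$ are linearly independent.*
2. *Let $|N(c)|=\dim K_c=2$ and $b\in K(V)\setminus\mathbb Rc$. Then $c$ obstructs $\ell$ if and only if $\Phi_{\ell,c}(b)\le0$.*
3. *$\mathcal Q(V)$ is nonempty and connected.*
4. *If $V$ and $\ell$ move along a continuous path on which $\ell$ is always obstructed, then all obstructions along the path have the same set $N(c)$.*

*Proof.* (1) Lemma 4(1) and (3) give $2\le|N(c)|\le\dim K_c\le2$. If $M(\ell,c)=0$, the same holds for $-c$. Then $c$ is supported on four vectors that span only a plane, which is impossible for distinct extreme rays. A relation $\sum b_iv_iv_i^\top=0$ gives $c=(b_i\ell(v_i))_i\in K(V)$ with $M(\ell,c)=0$, so $b=0$.

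(2) The bilinear form associated with $\Phi_{\ell,c}$ pairs $c$ with any $b\in K_c$ to give $\sum\ell(v_i)b_i=0$. Now apply Lemma 4(3) and part (1).

(3) The set $G(V)$ is nonempty by Theorem 5(b) with $r=1$. It is convex by (1) and (2), because $\Phi_{\ell,c}(b)$ is linear in $\ell$. The set $\mathcal Q(V)$ is open in the product of $L(V)$ with the space of forms vanishing on $V$. Hence the projection $\mathcal Q(V)\to G(V)$ is an open surjection with convex fibers, and $\mathcal Q(V)$ is connected.

(4) The obstructions to one functional form a convex set. On it, $N(c)$ is locally constant, because negative entries stay negative and there are always exactly two. So each point of the path determines one set $N$. By (1), a limit of unit obstructions with negative set $N$ is again an obstruction. Its negative set is contained in $N$, hence equal to $N$. The values of $N$ therefore partition the parameter interval into finitely many closed sets, and only one of them can be nonempty. ∎

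### 3.3 Polytopes with $d+4$ vertices

*Proof of Theorem 5(c).* By (b), we may assume that $n=d+4$. Suppose that no configuration realizing $P$ is projectively inscribed, and fix one such configuration $V$.

*Step 1: there is $w\in V$ such that $V'=V\setminus\{w\}$ spans $\mathbb R^{d+1}$ and $w$ is inside every pair in $\mathcal Q(V')$.*

Consider the spanning subsets $U\subseteq V$ for which some pair in $\mathcal Q(U)$ has all of $V\setminus U$ inside. Such subsets exist: by John's theorem, the minimum-volume ellipsoid containing a polytope passes through an affinely spanning set of vertices. Choose $U$ as large as possible. Then $U\ne V$, so $U$ has corank at most $2$.

The pairs in $\mathcal Q(U)$ with all of $V\setminus U$ inside form a nonempty open set. This set is also closed. Indeed, a limit pair has no vector of $V$ outside, and a vector of $V\setminus U$ on it would allow us to enlarge $U$. By Lemma 7(3), the set is all of $\mathcal Q(U)$. Any $w\in V\setminus U$ now works, since $\mathcal Q(V')\subseteq\mathcal Q(U)$.

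*Step 2: the structure of $V$.*

The set $\Omega=\{\ell\in L(V'):\ell(w)<0\}$ is convex, and it is nonempty because $w\notin\operatorname{cone}V'$. By Step 1, each $\ell\in\Omega$ is obstructed in $V'$. By Lemma 7(4), all these obstructions are negative at the same two vectors $x,y\in V'$. By Lemma 4(2), the other $d+1$ vectors of $V'$ form a basis, which we take to be the standard basis. Any one of these obstructions gives the first of the following entrywise inequalities, and we claim the other two:
$$x+\lambda y\ge0,\qquad w+\alpha x\ge0,\qquad w+\beta y\ge0\qquad\text{for some }\lambda,\alpha,\beta>0. \tag{1}$$

Suppose that a functional $f$ is nonnegative on $V'$ and has $f(x)=0$ and $f(w)<0$. Take $\ell_0\in G(V')$, and take $t>0$ so large that $\ell=\ell_0+tf\in\Omega$. Let $c$ obstruct $\ell$, and choose a nonzero $b\in K(V')$ whose entry at $y$ is zero. Lemma 7(2) gives $\Phi_{\ell_0,c}(b)>0$. Also $\Phi_{f,c}(b)\ge0$, since its terms at $x$ and $y$ vanish. Hence $\Phi_{\ell,c}(b)>0$, contradicting Lemma 7(2).

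So no such $f$ exists, and Farkas' lemma gives $w\in\operatorname{cone}V'+\mathbb Rx$. Thus $w+\alpha'x-\mu y\ge0$ for some $\alpha'\in\mathbb R$ and $\mu\ge0$. Adding $(\mu/\lambda)(x+\lambda y)$ gives $w+\alpha x\ge0$, and $\alpha>0$ because $w\notin\operatorname{cone}V'$. Exchanging $x$ and $y$ proves (1).

Each of $x,y,w$ has a negative coordinate, since it spans an extreme ray. By (1), in a coordinate where one of them is negative, the other two are positive.

*Step 3: a deformation.*

For $0<\tau\le1$, obtain $y^\tau$ from $y$ by multiplying the coordinates in $N(x)$ by $\tau$. Let $V_\tau$ and $V'_\tau$ be $V$ and $V'$ with $y$ replaced by $y^\tau$. Put
$$\lambda_0=\max_{i\in N(x)}\frac{-x_i}{y_i},\qquad\lambda_1=\min_{i\in N(y)}\frac{x_i}{-y_i},\qquad\tau_0=\frac{\lambda_0}{\lambda_1}.$$
For $\lambda>0$, we have $x+\lambda y^\tau\ge0$ exactly when $\lambda_0/\tau\le\lambda\le\lambda_1$. In particular, $0<\tau_0\le1$.

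Fix $i\in N(x)$ attaining $\lambda_0$, so that $x_i=-\lambda_1\tau_0y_i$. Fix $j\in N(w)$ and put $\ell=e_j+\delta\mathbf 1$. For small $\delta>0$, this functional is negative on $w$ and positive on $V'_\tau$ for all $\tau\in[\tau_0,1]$.

Suppose that $c\in K(V'_\tau)$ obstructs $\ell$ and is negative exactly at $x$ and $y^\tau$. Scale these two entries to $-1$ and $-\lambda$. The remaining entries form the vector $x+\lambda y^\tau$, so $\lambda\le\lambda_1$. The $(i,i)$ entry of $M(\ell,c)$ is nonnegative, which gives
$$\frac{\lambda_1y_i(\tau-\tau_0)}{\ell(e_i)}\ \ge\ \frac{x_i+\lambda\tau y_i}{\ell(e_i)}\ \ge\ \frac{x_i^2}{\ell(x)}\ >0. \tag{2}$$
Such a $c$ exists for $\tau=1$, so $\tau_0<1$. We show that one exists for every $\tau\in(\tau_0,1]$, which contradicts (2) as $\tau\to\tau_0$.

*Step 4: $V_\tau$ realizes $P$ for all $\tau\in(\tau_0,1]$.*

Choose $\lambda$ strictly between $\lambda_0/\tau$ and $\lambda_1$. The three vectors $x+\lambda y^\tau$, $w+\alpha x$ and $w+\beta y^\tau$ are nonnegative, and their supports do not depend on $\tau$.

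Consider a functional $f\ge0$ with a prescribed support $J$ that vanishes on a prescribed one of $x,y^\tau,w$. Its existence depends only on $J$ and on the sign pattern of that vector. Such an $f$ is automatically nonnegative on the other two vectors. It vanishes on one of them exactly when $J$ misses the support of the corresponding combination above.

Hence the faces of $\operatorname{cone}V_\tau$ that contain one of $x,y^\tau,w$, viewed as sets of labels, do not depend on $\tau$. They include $\{x\}$, so the cone is pointed. A facet containing none of the three vectors is spanned by $d$ basis vectors. Such facets correspond to the coordinates in which all three vectors are positive. So all incidences between vectors and facets are independent of $\tau$, which proves the claim.

*Step 5: conclusion.*

By Step 4 and our assumption, $w$ is not on any pair in $\mathcal Q(V'_\tau)$. By Lemma 7(3), it is therefore inside all these pairs or outside all of them. The linear independence in Lemma 7(1) allows us to perturb a pair for $\tau$ to a pair for any nearby parameter. So both alternatives are open conditions on $\tau$. The first holds at $\tau=1$, and hence on all of $(\tau_0,1]$.

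Since $\ell(w)<0$, the functional $\ell$ is obstructed in $V'_\tau$ for each such $\tau$. By Lemma 7(4), its obstructions are negative exactly at $x$ and $y^\tau$. This gives the contradiction announced in Step 3. ∎

## 4 Examples where the bounds are sharp

We give three examples. The first two show that Theorem 5(c) and Theorem 5(b) fail with one more vertex. The third shows that, for $r\ge3$, changing the realization does not gain a vertex as it does for $r=1$.

### 4.1 Example 1: Stacked polytopes

A stacked polytope of dimension $d\ge3$ is inscribable if and only if every node of its dual tree has degree at most $3$ [5, Theorem 1]. Stacking onto four facets of a $d$-simplex therefore gives a non-inscribable polytope with $d+5$ vertices.

### 4.2 Example 2: Perturbed cyclic polytopes

**Theorem 8.** *For all $r\ge1$ and $d\ge2r$, some $r$-neighborly $d$-polytope with $d+2r+2$ vertices has a slack matrix that is not completable.*

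*Proof.* By taking pyramids, it suffices to treat $d=2r$. The points
$$(\cos t_j,\sin t_j,\dots,\cos rt_j,\sin rt_j),\qquad t_j=\frac{\pi j}{2r+1},\quad 0\le j\le4r+1,$$
are the vertices of a cyclic polytope, which is simplicial and $r$-neighborly. The points with even $j$ have mean $0$ and second moment matrix $I/2$, and so do those with odd $j$. Multiply the latter by $1+\varepsilon$, where $\varepsilon>0$ is small enough to preserve the combinatorial type.

Let $q$ be a quadratic polynomial with quadratic part $Q$ that vanishes at all the resulting points. Averaging over the two classes gives
$$q(0)+\tfrac12\operatorname{tr}Q=0=q(0)+\tfrac12(1+\varepsilon)^2\operatorname{tr}Q,$$
so $q(0)=0$. However, the origin is interior to the polytope, and the form of any pair in $\mathcal Q(V)$ is positive on the interior of $\operatorname{cone}V$. Hence $\mathcal Q(V)$ is empty. ∎

### 4.3 Example 3: Combinatorial types with $d+2r+2$ vertices

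We use Gale duality [8, Section 5.4]. A *Gale transform* of $V$ is the family of rows of an $n\times k$ matrix whose columns span $K(V)$. It may be changed by an invertible linear map, and rescaling the $v_i$ rescales its vectors inversely. A subfamily positively spans $\mathbb R^k$ exactly when the complementary vertices form a face that is a simplex. A family in general position that still positively spans $\mathbb R^k$ after any one deletion is a Gale transform of a simplicial polytope.

Encoding planar constructions in Gale transforms goes back to Perles (see [8]) and Mnëv [10]. Enclosing an intersection point by four nearby points is a device from the scattering construction for order types [6].

**Theorem 9.** *For every $r\ge3$ and all sufficiently large $d$, there is a simplicial $r$-neighborly $d$-polytope with $d+2r+2$ vertices that is not inscribable.*

*Proof.* *Step 1: construction.* Let $k=2r+1$, let $R\ge r+1$ be an integer, and put $\varepsilon=1/(2R^2)$. Take a set $T\subseteq\{1,\dots,k\}$ with $1\le|T|\le r$, and a nonzero $v\in\mathbb Z^T$ with $\|v\|_\infty\le R$. The *probe* $p(T,v)\in\mathbb R^k$ of *type* $T$ equals $\varepsilon v$ on $T$ and $1$ outside $T$. Let $\mathcal F$ consist of all probes and $\nu\ge1$ copies of $\mathbf 1$, and let
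$$\Gamma=\{-e_1,\dots,-e_k\}\cup\mathcal F .$$

Every functional $y\ne0$ is positive on at least $r+1$ members of $\Gamma$. If $|N(y)|>r$, use the vectors $-e_s$. If $1\le|N(y)|\le r$, use $p(N(y),-je_s)$ for some $s\in N(y)$ and $1\le j\le R$. If $y\ge0$, use $p(\{s\},je_s)$ for some $s$ with $y_s>0$.

Perturb $\Gamma$ into general position so slightly that all positively spanning subfamilies remain positively spanning. The result is a Gale transform of a simplicial $r$-neighborly polytope $P(R,\nu)$ of dimension $d=|\mathcal F|-1$ with $d+2r+2$ vertices. We show that, for some $R$, it is non-inscribable for every $\nu$.

Suppose not. For each $R$, fix some $\nu$ and an inscribed realization of $P(R,\nu)$. Write $f'$ for the vector of its Gale transform that corresponds to $f\in\Gamma$. The map $f\mapsto f'$ sends positively spanning subfamilies to positively spanning subfamilies. Since $-e_1,\dots,-e_k,\mathbf 1$ positively span, we can normalize so that $(-e_s)'=-e_s$ for all $s$, and $\mathbf 1'=\mathbf 1$ for one copy of $\mathbf 1$.

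*Step 2: restrictions.* We claim the following.

> $(*)$ Let $f\in\mathcal F$ with $f|_T\ne0$, and let $p_1,\dots,p_j$ be probes of type $T$. If the restrictions of $f,p_1,\dots,p_j$ positively span $\mathbb R^T$, then so do the restrictions of $f',p_1',\dots,p_j'$.

Choose $a_i>0$ such that $f+\sum a_ip_i$ vanishes on $T$. Since $\|f|_T\|_\infty\ge\varepsilon$, we have $\sum a_i\ge1/R$. Outside $T$, the entries of this combination are therefore at least $1/R-\varepsilon R>0$. So $f$, the $p_i$ and the $-e_s$ with $s\notin T$ positively span $\mathbb R^k$. The same holds for their images, and restricting to $T$ proves $(*)$.

Apply $(*)$ with $T=\{s\}$. Pairing $\mathbf 1$ with $p(\{s\},-1)$ shows that the image of this probe has negative $s$-th entry. Pairing any $f$ with that probe shows that $f_s>0$ implies $f'_s>0$. Pairing with $p(\{s\},1)$ then shows that $f_s<0$ implies $f'_s<0$.

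*Step 3: approximate rigidity.* Fix $T$ with $|T|=3$, which is possible because $r\ge3$. Write $\hat v=p(T,v)'|_T$.

- A nonzero functional $\varphi$ on $\mathbb R^T$ is *stable* if the following holds for every $\eta>0$ and all large $R$. Whenever $f\in\mathcal F$ satisfies $|\varphi(f|_T)|\ge\eta\|f|_T\|>0$, the numbers $\varphi(f'|_T)$ and $\varphi(f|_T)$ have the same sign.
- A nonzero $z\in\mathbb R^T$ is *stable* if, for every open cone $U\ni z$ and all large $R$, we have $z\in\operatorname{cone}\{\hat v:v\in U\}$, where $v$ ranges over the integer vectors that define probes.

The coordinate functionals are stable by Step 2. We prove four rules.

(i) *The vector $-\mathbf 1$ is stable.* Choose integer vectors $v_1,v_2,v_3\in U$ whose cone contains $-\mathbf 1$ in its interior, and apply $(*)$ with $f=\mathbf 1$.

(ii) *If $z$ is stable, so is $-z$.* Given $U\ni-z$, choose integer vectors $v_1,v_2,v_3\in U$ whose cone $C$ contains $-z$ in its interior. By $(*)$, we have $-\hat v\in\operatorname{cone}\{\hat v_1,\hat v_2,\hat v_3\}$ whenever $v\in-\operatorname{int}C$. Now apply the stability of $z$ to the open cone $-\operatorname{int}C$.

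(iii) *If two independent stable functionals $\varphi,\psi$ vanish at $z\ne0$, then $z$ is stable.* Fix $s$ with $z_s\ne0$. Choose four integer vectors in $U$ that realize the four strict sign patterns of $(\varphi,\psi)$ and whose $s$-th entries have the sign of $z_s$. For large $R$, their images have the same signs. So some convex combination of the images is annihilated by $\varphi$ and $\psi$. Its $s$-th entry shows that it is a positive multiple of $z$. In particular, all $\pm e_s$ are stable.

(iv) *If $\varphi\ne0$ vanishes at two independent stable vectors $z_1,z_2$, then $\varphi$ is stable.* Choose $e\in\{\pm e_s:s\in T\}$ with $\varphi(e)<0$. For every unit vector $u$ with $\varphi(u)\ge\eta$, the vectors $u,e,\pm z_1,\pm z_2$ positively span $\mathbb R^T$. By compactness, this remains true when the last five are replaced by arbitrary vectors from five small open cones around them, chosen independently of $u$.

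Each of these five vectors is stable, and $\varphi$ is nonpositive on it. So for large $R$, each of the five cones contains some $v$ with $\varphi(\hat v)\le0$. If $\varphi(f|_T)\ge\eta\|f|_T\|>0$, then $(*)$ applied to $f$ and these five probes forces $\varphi(f'|_T)>0$. The same argument applies to $-\varphi$.

In the projective plane of $\mathbb R^T$, the stable points thus include the frame $e_s$ $(s\in T)$, $\mathbf 1$, and the stable points and lines are closed under joins and intersections. These operations generate the Möbius net of the frame, which consists of all rational points and lines. So every nonzero rational functional on $\mathbb R^T$ is stable.

*Step 4: contradiction.* Let $R\ge2k$, and let $f\in\mathcal F$ have $f_t=1$. All entries of $f$ lie in $[-1/(2R),1]$. For $s\ne t$, both $2f_t-f_s$ and $f_t+2kf_s$ are therefore at least $1/2$. Apply Step 3 to a triple containing $s$ and $t$. For large $R$ it gives, simultaneously for all such $f,s,t$,
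$$f'_t>0,\qquad-\frac{f'_t}{2k}<f'_s<2f'_t .$$

Since $k>2r$, any two $f,g\in\mathcal F$ have a common index $t$ with $f_t=g_t=1$. Then $f'_sg'_s>-f'_tg'_t/k$ for all $s\ne t$, and so $\langle f',g'\rangle>0$.

Let $x_s$ and $u_f$ be the vectors of the inscribed configuration that correspond to $-e_s$ and $f$. The Gale transform gives $x_s=\sum_f f'_su_f$. Let $q$ be the symmetric bilinear form of the unit sphere, $q((1,p),(1,\tilde p))=1-p^\top\tilde p$. It vanishes when a vertex is paired with itself, and it is positive on two distinct vertices. Hence
$$0=\sum_{s=1}^k q(x_s,x_s)=\sum_{f,g\in\mathcal F}\langle f',g'\rangle\,q(u_f,u_g)>0,$$
a contradiction. ∎

## 5 Conclusion

We strengthened the slack matrix characterization of [2] by allowing the projective chart to depend on the kernel vector being tested. For polytopes with few vertices, this determines the value of the rank minimization problem of [2] without solving it. The table gives the largest $n$ for which each statement holds for all $r$-neighborly $d$-polytopes, uniformly in $d$.

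| | Every realization is projectively inscribed | The polytope is inscribable |
|---|---|---|
| $r=1$ | $d+3$ | $d+4$ |
| $r=2$ | $d+5$ | between $d+5$ and $d+7$ |
| $r\ge3$ | $d+2r+1$ | $d+2r+1$ |

The upper bound $d+7$ comes from Theorem 9 with $r=3$. We have not decided whether all 2-neighborly polytopes with $d+6$ or $d+7$ vertices are inscribable. The construction in Section 4.3 does not apply to them, because it needs probes on three coordinates.

Our proofs establish existence and do not give an efficient algorithm in general. For $n\le d+r+1$, the set $\Sigma(S)$ is empty, so every chart works and one semidefinite feasibility problem yields an inscription. It would be interesting to find a suitable chart efficiently throughout the range $n\le d+2r+1$.

## References

1. K. A. Adiprasito, A. Padrol and L. Theran, *Universality theorems for inscribed polytopes and Delaunay triangulations*, Discrete Comput. Geom. 54 (2015), 412–431.
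2. Y. Chen, J. Gouveia, W. Hare and A. Wiebe, *Determining inscribability of polytopes via rank minimization based on slack matrices*, arXiv:2502.01878.
3. M. Firsching, *Realizability and inscribability for simplicial polytopes via nonlinear optimization*, Math. Program. 166 (2017), 273–295.
4. B. Gonska and A. Padrol, *Neighborly inscribed polytopes and Delaunay triangulations*, Adv. Geom. 16 (2016), 349–360.
5. B. Gonska and G. M. Ziegler, *Inscribable stacked polytopes*, Adv. Geom. 13 (2013), 723–740.
6. J. E. Goodman, R. Pollack and B. Sturmfels, *The intrinsic spread of a configuration in $\mathbb R^d$*, J. Amer. Math. Soc. 3 (1990), 639–651.
7. J. Gouveia, A. Macchia, R. R. Thomas and A. Wiebe, *The slack realization space of a polytope*, SIAM J. Discrete Math. 33 (2019), 1637–1653.
8. B. Grünbaum, *Convex Polytopes*, 2nd ed., Springer, 2003.
9. S. Kakutani, *A generalization of Brouwer's fixed point theorem*, Duke Math. J. 8 (1941), 457–459.
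10. N. E. Mnëv, *The universality theorems on the classification problem of configuration varieties and convex polytopes varieties*, Lecture Notes in Math. 1346, Springer, 1988, 527–543.
11. A. Padrol and G. M. Ziegler, *Six topics on inscribable polytopes*, in Advances in Discrete Differential Geometry, Springer, 2016; arXiv:1511.03458.
12. I. Rivin, *A characterization of ideal polyhedra in hyperbolic 3-space*, Ann. of Math. 143 (1996), 51–70.
13. J. Saunderson, V. Chandrasekaran, P. A. Parrilo and A. S. Willsky, *Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting*, SIAM J. Matrix Anal. Appl. 33 (2012), 1395–1416.
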